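# Why Do Large Factor Models Mimic Principal Component Regression? A Short Proof and the Limit of Negative Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the pricing error bounds of Xiong (2026), which compare the all-inclusive ridge estimator of a stochastic discount factor with principal component regression at a shifted penalty. The proof uses one algebraic identity and one elementary concentration inequality, both derived in full. It retains the original rate, the exponential failure probability, arbitrary risk premia, and both regimes for the number of leading factors. One correction to the statement is unavoidable: the theorem as printed is false for negative penalties that almost cancel the self-induced regularization. We give a counterexample and locate the failure exactly. The theorem holds uniformly over penalties whose error term is at most $\varepsilon_0$ if and only if $\varepsilon_0<1/2$.

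## 1 Introduction

What does ridge regression do when it estimates a stochastic discount factor (SDF) from far more factors than observations? Theorem 1 of Xiong (2026) gives a finite-sample answer. On the top $k$ principal component (PC) factors, the estimator resembles principal component regression (PCR) with the penalty $z$ raised to $z+\tau$. Here $\tau$ is the total variance of the other factors divided by the sample size. On those other factors, the estimator resembles zero.

We ask two questions about this result. First, how much machinery does it need? Second, for which negative penalties is it true?

### 1.1 Main Results

**A short proof.** The top $k$ coefficients of the all-inclusive estimator are *exactly* the shifted PCR estimator applied to a perturbed response. It therefore suffices to bound the perturbation and to observe that ridge regression does not amplify it. The first task takes one concentration inequality, and the second takes the expansion of a square. Appendix A contains the whole proof of Theorem 1 and relies on no outside result.

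**A necessary correction.** The original theorem allows every $z>-\tau$. It cannot be proved in that form, because all three of its bounds can fail with probability tending to one (Proposition 1). Theorem 1 proves the bounds whenever their error term is below a fixed constant. Under the original effective rank hypothesis, this includes every $z>-\tau/2$, which is the full range of Corollary 1 in Xiong (2026). For the remaining penalties, Theorem 1 gives the bounds with a corrected error term.

**The best constant.** As a supplement, Proposition 2 raises the fixed constant to any number below $1/2$. By Proposition 1, it cannot be raised to $1/2$.

### 1.2 Comparison to Prior Work

#### 1.2.1 The Original Proof

The only earlier proof that we know is Appendix F of Xiong (2026), which builds on Shamir (2023), Tsigler and Bartlett (2023), and Lecué and Shang (2024). The table lists its ingredients, in its own numbering, and what replaces them.

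| Ingredient in Xiong (2026) | This paper |
|---|---|
| Normal equations weighted by the inverse of the regularized bottom Gram matrix (Lemma 3, cited) | Not needed |
| Dvoretzky–Milman theorem (Lemma 4, cited) | Not needed |
| A second Dvoretzky–Milman bound (Lemma 5, cited) | Our Lemma 1 |
| Two-sided singular value bounds for the top block (Lemma 6, from a cited theorem) | Lower bound only, from our Lemma 1 |
| Gram matrix deviation (Lemma 7, from a cited lemma and two estimates for risk premia) | Our Lemma 1, which allows nonzero means |
| The chain (31)–(34), which tracks a condition number | Identities (7) and (11) |

The error in the range of $z$ enters at inequality (26) of that paper. The argument given for it bounds a smallest eigenvalue below by $T(\tau/16+z)$, whereas (26) asserts the lower bound $T(\tau+z)/16$. The first implies the second only when $z\ge0$.

We keep four ideas from Xiong (2026): the rotation to PC factors, the choice of comparator, the projection that removes the mean of the top block, and the final comparison of norms.

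#### 1.2.2 Self-Induced Regularization and Negative Ridge

It is well known that many weak features add nearly a multiple of the identity to the Gram matrix; see Bartlett et al. (2020), Kobak et al. (2020), and Bartlett et al. (2021). The closest antecedent of our algebra is Theorem 1 of Shamir (2023), a deterministic perturbation bound for the ridgeless estimator in Euclidean norm. Our identity (7) is the usual resolvent identity. Our Lemma 1 is the standard Chernoff and net argument (Vershynin, 2010; Bartlett et al., 2020), carried out with nonzero means. Our contribution is to show that these two tools suffice.

The obstruction to very negative penalties is also known. Tsigler and Bartlett (2023) keep the penalty away from $-\tau$ by a margin that dominates the fluctuations of the Gram matrix. Zhao (2026) describes a Marchenko–Pastur barrier to negative ridge when the bottom eigenvalues are equal. Section 4 turns this obstruction into a counterexample and an exact threshold for the present bounds.

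### 1.3 Additional Literature

Tsigler et al. (2025) analyze ridge regression with non-centered data in a classification model. Kim et al. (2026) compare the risks of PCR and other spectral methods in well-specified regression. The SDF problem is misspecified, and the bounds here compare two estimators on the same sample.

### 1.4 Mathematical Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The vector $\mathbf 1\in\mathbb R^T$ has all entries equal to one. Subscripts $[1:k]$ and $[k+1:P]$ select blocks of coordinates. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants $C_{\mathrm{NA}}$ and $c_1$ introduced below.

## 2 Model

### 2.1 The SDF Estimation Problem

We observe factor returns $F_1,\dots,F_T\in\mathbb R^P$, stored as the rows of a matrix $\mathbb F$. The assumptions are those of Xiong (2026).

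**Assumption 1** (Data generating process). The vectors $F_t$ are independent with law $\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$.

**Assumption 2** (No asymptotic arbitrage). For a fixed constant $C_{\mathrm{NA}}$, we have $\mu^\top\Sigma^{-1}\mu\le C_{\mathrm{NA}}$.

Put $S=\Sigma+\mu\mu^\top$ and $\beta^*=S^{-1}\mu$. The candidate SDF $1-\beta^\top F$ has pricing errors $\mu-S\beta$. Its Hansen–Jagannathan distance is

$$\delta(\beta):=\|\mu-S\beta\|_{S^{-1}}=\|\beta-\beta^*\|_S. \tag{1}$$

### 2.2 Ridge Estimator

For $z\in\mathbb R$, the all-inclusive ridge estimator is

$$\hat\beta^{\mathrm{all}}(z):=\mathbb F^\top(\mathbb F\mathbb F^\top+TzI)^\dagger\mathbf 1,$$

where $\dagger$ denotes the pseudoinverse.

## 3 Theoretical Results: Pricing Error Bounds

### 3.1 Moving to the PC Factor Space

Replacing each $F_t$ by $U^\top F_t$, with $U$ orthogonal, multiplies both $\hat\beta^{\mathrm{all}}(z)$ and $\beta^*$ by $U^\top$. It leaves the distance (1) and both assumptions unchanged. We therefore use PC coordinates from now on, so that

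$$\Sigma=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_P),\qquad \lambda_1\ge\dots\ge\lambda_P>0.$$

### 3.2 Benchmarks in the PC Factor Space

Fix $1\le k<P$, and let $\mathbb F_{[1:k]}$ consist of the first $k$ columns of $\mathbb F$. For $\bar z>0$, the PCR benchmark $\hat\beta^{\mathrm{PC}(k)}(\bar z)$ minimizes $T^{-1}\|\mathbf 1-\mathbb F\beta\|^2+\bar z\|\beta\|^2$ over vectors supported on the first $k$ coordinates. Thus

$$\hat\beta^{\mathrm{PC}(k)}_{[1:k]}(\bar z)=\mathbb F_{[1:k]}^\top\big(\mathbb F_{[1:k]}\mathbb F_{[1:k]}^\top+T\bar zI\big)^{-1}\mathbf 1 .$$

The bottom eigenvalues enter through the quantities

$$\tau:=\frac1T\sum_{j>k}\lambda_j,\qquad \sigma:=\Big(\frac1T\sum_{j>k}\lambda_j^2\Big)^{1/2},\qquad \Delta:=\lambda_{k+1}+\sigma,\qquad r:=\frac{T\tau}{\lambda_{k+1}}.$$

Here $r$ is the effective rank of $\Lambda_{[k+1:P]}$. For $z>-\tau$, set

$$\bar z:=z+\tau,\qquad \varepsilon(z):=\Delta/\bar z.$$

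The error term $\varepsilon(z)$ is exactly $\varepsilon_\Sigma(z,k)$ of Xiong (2026). As in that paper, we treat two regimes:

$$k\le C_0T\qquad\text{or}\qquad \bar z\ge c_1\lambda_1, \tag{2}$$

where $c_1>0$ is any fixed constant.

### 3.3 Main Results: Non-Asymptotic Comparator-Based Bounds

Set $K=1+C_{\mathrm{NA}}$, $L=32K$, $C_0=10^{-4}$, and $C_1=64L^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix any $T\ge1$ and $1\le k<P$. With probability at least $1-6e^{-C_0T}$, the following statements hold simultaneously for all $z>-\tau$ satisfying (2).*

*(a) If $\varepsilon(z)\le 1/(2L)$, then*

$$\big\|\hat\beta^{\mathrm{all}}_{[1:k]}(z)-\hat\beta^{\mathrm{PC}(k)}_{[1:k]}(\bar z)\big\|_{\Lambda_{[1:k]}}\lesssim\varepsilon(z), \tag{3}$$

$$\big\|\hat\beta^{\mathrm{all}}_{[k+1:P]}(z)\big\|_{\Lambda_{[k+1:P]}}\lesssim\varepsilon(z), \tag{4}$$

$$\big|\delta\big(\hat\beta^{\mathrm{all}}(z)\big)-\delta\big(\hat\beta^{\mathrm{PC}(k)}(\bar z)\big)\big|\lesssim\varepsilon(z). \tag{5}$$

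*(b) If $r\ge C_1T$ and $z>-\tau/2$, then $\varepsilon(z)\le4\sqrt{T/r}\le1/(2L)$, so (3)–(5) hold.*

*(c) With no condition on $\varepsilon(z)$, the bounds (3)–(5) hold with their right-hand sides replaced by*

$$\Delta\,\big\|(T^{-1}\mathbb F\mathbb F^\top+zI)^{-1}\big\|, \tag{6}$$

*provided that the inverse exists.*

The probability is at least $1-e^{-cT}/c$ with $c=C_0$, which is the form used in the original statement.

## 4 Negative Ridge

Apart from (2), the original theorem assumes only $r\ge C_1T$ and $z>-\tau$. The next result shows that no choice of constants makes these hypotheses sufficient.

**Proposition 1.** *Fix $\varepsilon_0\ge1/2$, a rational $\alpha\in(0,1)$, and an integer $\gamma\ge2$. For $T$ such that $\alpha T$ is an integer, take*

$$\mu=0,\qquad \Sigma=I_P,\qquad P=\gamma T,\qquad k=\alpha T,\qquad z=-\tau+\Delta/\varepsilon_0.$$

*Then $r=(\gamma-\alpha)T$, $z>-\tau$, and $\varepsilon(z)=\varepsilon_0$. As $T\to\infty$, the following hold.*

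*(a) If $\varepsilon_0>1/2$ and $\gamma$ is large enough, the left-hand sides of (3), (4), and (5) all tend to infinity in probability.*

*(b) If $\varepsilon_0=1/2$, then for any $M$ and all large enough $\gamma$, the left-hand sides of (4) and (5) exceed $M$ with probability tending to one.*

Conversely, every threshold below $1/2$ works for all spectra and risk premia.

**Proposition 2.** *Fix $0<\varepsilon_0<1/2$. Theorem 1(a) remains true with $\varepsilon_0$ in place of $1/(2L)$, with probability at least $1-e^{-cT}/c$. The constant $c>0$ and the implied constants may now also depend on $\varepsilon_0$.*

Neither proposition is used in the proof of Theorem 1.

## 5 Discussions

The bottom factors contribute $\tau I$ to the normalized Gram matrix, up to an error of order $\Delta$. The first term shifts the penalty, and the second perturbs the response. This accounts for both the comparator and the rate $\Delta/\bar z$. It also explains the limit of negative ridge: once $\bar z<2\Delta$, the point $-z$ can lie inside the bulk of the sample spectrum.

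The correction does not affect the conclusions of Xiong (2026) on self-induced regularization, the cost of overfitting, or self-adaptivity. They rest on Corollary 1 of that paper, which follows from Theorem 1(b).

## References

P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign Overfitting in Linear Regression. *Proceedings of the National Academy of Sciences*, 117(48):30063–30070, 2020.

P. L. Bartlett, A. Montanari, and A. Rakhlin. Deep Learning: A Statistical Viewpoint. *Acta Numerica*, 30:87–201, 2021.

Y. Gordon. On Milman's Inequality and Random Subspaces Which Escape Through a Mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106, 1988.

J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal Component Regression Dominates All Monotone Spectral Filters for Linear Regression. arXiv:2609.39440, 2026.

D. Kobak, J. Lomond, and B. Sanchez. The Optimal Ridge Penalty for Real-world High-dimensional Data Can Be Zero or Negative Due to the Implicit Ridge Regularization. *Journal of Machine Learning Research*, 21(169):1–16, 2020.

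B. Laurent and P. Massart. Adaptive Estimation of a Quadratic Functional by Model Selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

G. Lecué and Z. Shang. A Geometrical Viewpoint on the Benign Overfitting Property of the Minimum $\ell_2$-Norm Interpolant Estimator and Its Universality. *Probability Theory and Related Fields*, 2024.

V. A. Marchenko and L. A. Pastur. Distribution of Eigenvalues for Some Sets of Random Matrices. *Mathematics of the USSR-Sbornik*, 1(4):457–483, 1967.

O. Shamir. The Implicit Bias of Benign Overfitting. *Journal of Machine Learning Research*, 24(113):1–40, 2023. Theorem numbering follows arXiv:2201.11489.

C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian Min-Max Theorem in the Presence of Convexity. arXiv:1408.4837, 2014.

A. Tsigler and P. L. Bartlett. Benign Overfitting in Ridge Regression. *Journal of Machine Learning Research*, 24(123), 2023.

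A. Tsigler, L. F. O. Chamon, S. Frei, and P. L. Bartlett. Benign Overfitting and the Geometry of the Ridge Regression Solution in Binary Classification. arXiv:2503.07966, 2025.

R. Vershynin. Introduction to the Non-Asymptotic Analysis of Random Matrices. arXiv:1011.3027, 2010.

X. Xiong. What Do Large Factor Models Learn? Self-Induced Regularization, Cost of Overfitting, and Self-Adaptivity. Working paper, MIT Sloan School of Management, March 16, 2026.

P. Zhao. Beyond Negative-Ridge Endpoints: Mixed-Sign Spectral Regularization via Negative-Shifted Gradient Descent. arXiv:2607.22474, 2026.

# Appendix

## A Proof of Theorem 1

### A.1 Definitions

Split $\mathbb F/\sqrt T=[X\ \ Y]$ after column $k$, and abbreviate $\Lambda_X=\Lambda_{[1:k]}$ and $\Lambda_Y=\Lambda_{[k+1:P]}$. Put

$$u:=\mathbf 1/\sqrt T,\qquad H:=XX^\top+\bar zI,\qquad E:=YY^\top-\tau I.$$

Then $\|u\|=1$, $H\succeq\bar zI$, and $H+E=T^{-1}\mathbb F\mathbb F^\top+zI$.

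### A.2 Algebraic Identity

Suppose that $H+E$ is invertible, and let $v=(H+E)^{-1}u$. The two blocks of $\hat\beta^{\mathrm{all}}(z)$ are $X^\top v$ and $Y^\top v$. The top block of the benchmark is $X^\top H^{-1}u$. Since $v=H^{-1}(u-Ev)$, the top blocks differ by

$$\xi:=X^\top v-X^\top H^{-1}u=-X^\top H^{-1}Ev. \tag{7}$$

### A.3 Concentration Inequality

**Lemma 1.** *Let $Z$ be an $n\times d$ matrix of independent Gaussian entries with variance one and arbitrary means. Let $A\succeq0$ be a fixed nonzero $d\times d$ matrix, and let $s\ge\max\{n,\|\mathbb EZ\|^2\}$. With probability at least $1-2e^{-s}$,*

$$\|ZAZ^\top-(\operatorname{tr}A)I\|\le32\big(s\|A\|+\sqrt s\,\|A\|_F\big).$$

*Proof.* Rescale so that $\|A\|+\|A\|_F/\sqrt s=1/4$. With $D=ZAZ^\top-(\operatorname{tr}A)I$, the claim becomes $\|D\|\le8s$.

Fix a unit vector $x$. Then $Z^\top x$ is Gaussian with identity covariance, and its mean has squared norm at most $s$. In an eigenbasis of $A$,

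$$x^\top Dx=\sum_j a_j(y_j^2-1),$$

where the $a_j$ are the eigenvalues of $A$, the $y_j\sim\mathcal N(h_j,1)$ are independent, and $\sum_jh_j^2\le s$. For $y\sim\mathcal N(h,1)$ and $|a|\le1/4$, a Gaussian integral gives

$$\log\mathbb Ee^{a(y^2-1)}=-a-\tfrac12\log(1-2a)+\frac{ah^2}{1-2a}\le2a^2+\frac{h^2}2.$$

Hence $\log\mathbb Ee^{\pm x^\top Dx}\le2\|A\|_F^2+s/2\le5s/8$. By Markov's inequality, $\mathbb P(|x^\top Dx|>4s)\le2e^{-27s/8}$.

Let $N$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb R^n$. Comparing volumes gives $|N|\le9^n\le e^{2.2s}$. Moving a unit vector $x$ to a nearest point of $N$ changes $x^\top Dx$ by at most $\|D\|/2$, so $\|D\|\le2\max_{x\in N}|x^\top Dx|$. A union bound over $N$ finishes the proof. □

Write $\mathbb F\Lambda^{-1/2}=[Z_X\ \ Z_Y]$. This matrix has independent Gaussian entries of variance one, and its mean is $\mathbf 1m^\top$ with $m=\Lambda^{-1/2}\mu$. By Assumption 2, $\|\mathbb EZ_Y\|^2\le C_{\mathrm{NA}}T$. We apply Lemma 1 three times.

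First, take $Z=Z_Y$, $A=\Lambda_Y$, and $s=KT$. Since $\|\Lambda_Y\|_F=\sqrt T\sigma$, dividing by $T$ gives

$$\|E\|\le L\Delta. \tag{8}$$

Second, take $Z=Z_Y$, $A=\Lambda_Y^2$, and $s=KT$. Since $\|\Lambda_Y^2\|_F\le\lambda_{k+1}\sqrt T\sigma$, we get

$$\|Y\Lambda_YY^\top\|\le\sigma^2+L(\lambda_{k+1}^2+\lambda_{k+1}\sigma)\le L\Delta^2. \tag{9}$$

Third, suppose that $k\le C_0T$, which forces $T\ge10^4$. Let $G=Z_X-\mathbb EZ_X$ and $\Pi=I-uu^\top$, so that $\Pi Z_X=\Pi G$. Taking $Z=G^\top$, $A=\Pi$, and $s=C_0T$ gives

$$Z_X^\top Z_X\succeq G^\top\Pi G\succeq\big(T-1-32(C_0+\sqrt{C_0})T\big)I\succeq\tfrac T2I,\qquad\text{so}\qquad X^\top X\succeq\tfrac12\Lambda_X. \tag{10}$$

None of these events involves $z$, and their total failure probability is at most $6e^{-C_0T}$. We work on their intersection from now on.

### A.4 Analysis of the Top-$k$ PC Factor Space

Let $w=-H^{-1}Ev$. By (7), $\xi=X^\top w$, and so $-Ev=Hw=X\xi+\bar zw$. Expanding the square gives

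$$\|Ev\|^2=\|X\xi\|^2+2\bar z\|\xi\|^2+\bar z^2\|w\|^2. \tag{11}$$

If $k\le C_0T$, the first term on the right is at least $\frac12\|\xi\|_{\Lambda_X}^2$ by (10). If $\bar z\ge c_1\lambda_1$, the second term is at least $2c_1\|\xi\|_{\Lambda_X}^2$. In either regime, (8) yields

$$\|\xi\|_{\Lambda_X}\lesssim\|Ev\|\lesssim\Delta\|v\|. \tag{12}$$

### A.5 Analysis of the Bottom-$(P-k)$ PC Factor Space

By (9),

$$\|Y^\top v\|_{\Lambda_Y}^2=v^\top Y\Lambda_YY^\top v\le L\Delta^2\|v\|^2. \tag{13}$$

### A.6 Final Step

The Cauchy–Schwarz inequality and Assumption 2 give $\mu\mu^\top\preceq C_{\mathrm{NA}}\Lambda$, so $S\preceq K\Lambda$. By (1), the triangle inequality, (12), and (13),

$$\big|\delta(\hat\beta^{\mathrm{all}}(z))-\delta(\hat\beta^{\mathrm{PC}(k)}(\bar z))\big|\le\sqrt K\big(\|\xi\|_{\Lambda_X}+\|Y^\top v\|_{\Lambda_Y}\big)\lesssim\Delta\|v\|.$$

Since $\|v\|\le\|(H+E)^{-1}\|$, this bound together with (12) and (13) proves (c).

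If $\varepsilon(z)\le1/(2L)$, then (8) gives $\|E\|\le\bar z/2$, so $H+E\succeq(\bar z/2)I$. The inverse therefore exists, and (6) is at most $2\varepsilon(z)$. This proves (a).

Finally, $\lambda_{k+1}/\tau=T/r$ and $\sigma^2\le\lambda_{k+1}\tau$. If $z>-\tau/2$ and $r\ge64L^2T$, then

$$\varepsilon(z)\le\frac{2\Delta}\tau\le2\Big(\frac Tr+\sqrt{\frac Tr}\Big)\le4\sqrt{\frac Tr}\le\frac1{2L}.$$

This proves (b). □

## B Proof of Proposition 1

In this example $\tau=\gamma-\alpha$ and $\Delta=1+\sqrt{\gamma-\alpha}$, so $z$ does not depend on $T$. Write $W=\mathbb F\mathbb F^\top/T$ and $\hat\beta=\hat\beta^{\mathrm{all}}(z)$.

We use the theorem of Marchenko and Pastur (1967). It states that the empirical eigenvalue distribution of $W$ converges weakly, in probability, to

$$d\rho(x)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,dx\quad\text{on }[x_-,x_+],\qquad x_\pm=(\sqrt\gamma\pm1)^2.$$

**Step 1: The norm of the estimator.** For $\eta>0$, the function $f_\eta(x)=x/((x+z)^2+\eta)$ is bounded and continuous on $[0,\infty)$. Almost surely $W+zI$ is invertible, and

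$$\|\hat\beta\|^2=u^\top W(W+zI)^{-2}u\ge u^\top f_\eta(W)u.$$

The law of $W$ is invariant under orthogonal conjugation. The right-hand side thus has the law of $g^\top f_\eta(W)g/\|g\|^2$, where $g\sim\mathcal N(0,I_T)$ is independent of $W$. Given $W$, the variable $g^\top f_\eta(W)g/T$ has mean $\operatorname{tr}f_\eta(W)/T$ and variance at most $2\|f_\eta\|_\infty^2/T$. Also $\|g\|^2/T\to1$. Hence $u^\top f_\eta(W)u\to\int f_\eta\,d\rho$ in probability. Letting $\eta\downarrow0$, monotone convergence gives

$$\mathbb P(\|\hat\beta\|^2>M)\to1\quad\text{for every }M<J:=\frac1{2\pi}\int_{x_-}^{x_+}\frac{\sqrt{(x_+-x)(x-x_-)}}{(x+z)^2}\,dx.$$

**Step 2: The size of $J$.** As $\gamma\to\infty$, we have $-z=\gamma-\sqrt\gamma/\varepsilon_0+O(1)$. If $\varepsilon_0>1/2$ and $\gamma$ is large, then $-z\in(x_-,x_+)$, so $J=\infty$.

If $\varepsilon_0=1/2$, then $x_-+z=3+\alpha-2(\sqrt\gamma-\sqrt{\gamma-\alpha})\in[3,4]$. Integrating over $[x_-+1,x_-+2]$ gives $J\ge(4\sqrt\gamma-2)^{1/2}/(72\pi)$, which tends to infinity with $\gamma$.

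**Step 3: The three errors.** The law of $\hat\beta$ is invariant under rotations of $\mathbb R^P$. Its direction is therefore uniform, and $\|\hat\beta_{[1:k]}\|^2/\|\hat\beta\|^2\to\alpha/\gamma\in(0,1/2)$ in probability. Comparing the benchmark's objective with its value at zero gives

$$\|\hat\beta^{\mathrm{PC}(k)}(\bar z)\|^2\le1/\bar z\le\varepsilon_0.$$

Finally, $\Lambda=I$ and $\delta(\beta)=\|\beta\|$. Both claims now follow from Steps 1 and 2. □

## C Proof of Proposition 2

By Theorem 1(c), we need only a sharper lower bound on $YY^\top$. We use three standard results. In each, $G\in\mathbb R^{d\times T}$, $g\in\mathbb R^d$, and $h\in\mathbb R^T$ have independent standard normal entries.

**(i) Gordon's inequality** (Gordon, 1988; in the form of Thrampoulidis et al., 2014, Theorem II.1(i)). Let $x$ and $w$ range over compact sets, and let $\psi$ be continuous. Define

$$\Phi=\min_x\max_w\{w^\top Gx+\psi(x,w)\},\qquad \phi=\min_x\max_w\{\|x\|g^\top w+\|w\|h^\top x+\psi(x,w)\}.$$

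Then $\mathbb P(\Phi<t)\le2\,\mathbb P(\phi\le t)$ for every $t$.

**(ii) Gaussian concentration** (see Vershynin, 2010). If $f$ is $1$-Lipschitz and $t>0$, then $\mathbb P(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/2}$.

**(iii) A lower tail bound** (Laurent and Massart, 2000, Lemma 1). If $A\succeq0$ and $t>0$, then $\mathbb P(g^\top Ag<\operatorname{tr}A-2\|A\|_F\sqrt t)\le e^{-t}$.

Choose $\eta\in(0,1)$ so small that $\theta:=1-(2+6K\eta)\varepsilon_0>0$. In the notation of Appendix A, take $G=(Z_Y-\mathbb EZ_Y)^\top$ and $m_Y=m_{[k+1:P]}$. Let $x$ range over the unit sphere and $w$ over the ball of radius $2\sqrt T\Delta$, and set

$$\psi(x,w)=(\mathbf 1^\top x)(m_Y^\top w)-\tfrac14w^\top\Lambda_Y^{-1}w.$$

With $y=Z_Y^\top x$, the objective defining $\Phi$ equals $w^\top y-\frac14w^\top\Lambda_Y^{-1}w$, which is at most $y^\top\Lambda_Yy$. Hence $\Phi\le T\lambda_{\min}(YY^\top)$.

By (ii) and (iii), the following four bounds hold with probability at least $1-5e^{-\eta^2T/2}$:

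$$\|h\|\le(1+\eta)\sqrt T,\qquad \|\Lambda_Yg\|\le\sqrt T\Delta,$$

$$|m_Y^\top\Lambda_Yg|\le\eta\sqrt{KT}\,\Delta,\qquad g^\top\Lambda_Yg>T(\tau-2\eta\Delta).$$

On this event, $w=2\Lambda_Yg$ is feasible. Using it for every $x$ gives

$$\phi\ge g^\top\Lambda_Yg-2\|\Lambda_Yg\|\,\|h\|-2\sqrt T\,|m_Y^\top\Lambda_Yg|>T\big(\tau-(2+6K\eta)\Delta\big).$$

By (i), $\lambda_{\min}(YY^\top)\ge\tau-(2+6K\eta)\Delta$ with probability at least $1-10e^{-\eta^2T/2}$. On that event, every $z>-\tau$ with $\varepsilon(z)\le\varepsilon_0$ satisfies

$$T^{-1}\mathbb F\mathbb F^\top+zI\succeq\big(\bar z-(2+6K\eta)\Delta\big)I\succeq\theta\bar zI.$$

Thus (6) is at most $\varepsilon(z)/\theta$. Intersecting with the event of Theorem 1 completes the proof. □
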